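\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Nbd}{\mathrm{Nbd}_G}

\title{A Short Proof of EFX Over Graphs with Two Core Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that agents with monotone valuations over indivisible goods occupy the vertices of a graph $G$. An allocation is $G$-EFX if \emph{envy-freeness up to any good} (EFX) holds between neighbors. Payan, Sengupta and Viswanathan proved that a $G$-EFX allocation exists whenever the agents include a \emph{core} with at most two distinct valuations, and the neighbors of each remaining agent are core agents of a single type. Their proof invokes Mahara's theorem that EFX allocations exist for two types of agents, which is where the difficulty lies. We give a short proof of both theorems from first principles. We consider only allocations in which the second type does not envy the first, and show that an extremal one is EFX. Each of the two steps of the argument moves a single good. As a by-product, for two types of monotone valuations, EFX can always be achieved with no envy at all from a prescribed type towards the other.
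\end{abstract}

\section{Introduction}\label{sec:intro}

When goods cannot be divided, some envy among their recipients may be unavoidable, and much of fair division asks how little envy can be guaranteed. One of the most demanding standards is \emph{envy-freeness up to any good} (EFX) \citep{caragiannis}: an agent may prefer another agent's bundle to their own, but not after any one good is taken out of it. For arbitrary monotone valuations, even three agents may have no EFX allocation \citep{counter}.

\citet{payan} relax this requirement by means of a graph $G$ on the agents, imposing EFX only between neighbors. Their most general existence result for monotone valuations, Theorem 4.8 of their paper, concerns a \emph{core} of agents with two valuations, together with arbitrary \emph{outer} agents, each adjacent only to core agents of one type. It covers every star and the three-edge path, with any monotone valuations.

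They prove it by a brief reduction to the theorem of \citet{mahara}, that EFX allocations exist when there are two types of agents. The dependence cannot be avoided, since Mahara's theorem is the special case in which $G$ is complete and every agent is in the core. A simpler proof of the graph theorem must therefore supply a simpler proof for two types. Mahara's proof, the only earlier one we know for arbitrary monotone valuations, repeatedly improves a partial allocation. It uses minimum preferred sets, champion graphs, Pareto improvable cycles, a splitting of one bundle into two halves, and a procedure that restores EFX afterwards.

\subsection{Our Contributions}

In Section~\ref{subsec:two}, we prove the two-type theorem with none of these tools. The idea is to ask for more: calling the two groups $A$ and $B$, we insist that nobody in $B$ envies anybody in $A$. Under this constraint it is always safe to hand a surplus good to a poorest agent of $B$, whichever group the good comes from. This removes all strong envy except that from $A$ towards $B$, which we then remove with one transfer and at most one swap. The proof needs only complete allocations. It also yields the one-sided envy-freeness as an extra guarantee, which we have not seen stated before.

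In Section~\ref{subsec:graphs}, we deduce the graph theorem in full, using the reduction of \citet{payan}. This gives two of their three classes of graphs for goods. Their third class, with a core of consistent additive valuations, already has a short proof, which we recall in Appendix~\ref{apdx:consistent} without claiming any improvement. We do not revisit their separate results on hidden envy or chores. None of our proofs relies on an outside result.

\section{Preliminaries and Notation}\label{sec:prelims}

Let $N$ be a set of $n\ge 1$ agents and $M$ a set of $m$ goods. Agent $i$ evaluates sets of goods by a function $v_i:2^M\to\mathbb{R}_{\ge0}$. Valuations are \emph{general}, meaning that we assume only $v_i(S)\le v_i(T)$ for $S\subseteq T$. An \emph{allocation} $X=(X_i)_{i\in N}$ partitions all of $M$ into bundles, which may be empty. We abbreviate $S\cup\{g\}$ and $S\setminus\{g\}$ to $S+g$ and $S-g$.

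\subsection{EFX}

Agent $i$ \emph{envies} agent $j$ if $v_i(X_j)>v_i(X_i)$, and \emph{strongly envies} $j$ if $v_i(X_j-g)>v_i(X_i)$ for some $g\in X_j$. An allocation is \emph{EFX} if there is no strong envy. For an undirected graph $G=(N,E)$, it is \emph{$G$-EFX} if no agent $i$ strongly envies a member of its neighborhood $\Nbd(i)$.

When looking for an allocation that avoids envy or strong envy between given pairs, we may assume that valuations are \emph{strictly monotone}, i.e., $v_i(S+g)>v_i(S)$ for $g\notin S$. To see this, replace every $v_i(S)$ by $v_i(S)+\varepsilon|S|$, where $\varepsilon>0$ and $\varepsilon m$ is less than every positive difference $v_i(S)-v_i(T)$. Identical valuations stay identical. Every strict preference survives, so an allocation that works for the new valuations also works for the old ones.

\subsection{Scores}

Consider a group of agents with a common valuation, and an allocation. The \emph{minimum} of the group is the least value that a member has for their own bundle, and the members who attain it are its \emph{poorest} agents. The \emph{score} of the group is the pair
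\[
(\text{minimum},\ -\text{number of poorest agents}),
\]
compared lexicographically. An empty group has score $(0,0)$.

\begin{observation}\label{obs:score}
Suppose every member of a group whose bundle changes ends up with a bundle worth more than the group's old minimum. Then the score does not fall, and it rises if the bundle of a poorest agent changes.
\end{observation}

Indeed, nobody drops to or below the old minimum, and in the second case somebody leaves it.

\section{Theoretical Results for EFX on Graphs}\label{sec:theory}

We begin with the complete graph, and then attach the outer agents.

\subsection{Two Types of Agents}\label{subsec:two}

\begin{theorem}\label{thm:two}
Let $N=A\sqcup B$, where all agents in $A$ have the general valuation $v_A$ and all agents in $B$ have the general valuation $v_B$. Then there is an EFX allocation in which no agent of $B$ envies an agent of $A$.
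\end{theorem}

\begin{proof}
Assume that $v_A$ and $v_B$ are strictly monotone. Assume also that $B\neq\varnothing$, since otherwise the last requirement is vacuous and we can exchange the names of the groups.

Call an allocation \emph{ordered} if no agent of $B$ envies an agent of $A$. Giving everything to one agent of $B$ is an example. Among the ordered allocations, choose $X$ to maximize the score of $A$ and, subject to that, the score of $B$. Let $b$ be a poorest agent of $B$, and let $\beta=v_B(X_b)$. Since $X$ is ordered,
\begin{equation}\label{eq:ordered}
v_B(X_i)\le\beta\qquad\text{for all } i\in A.
\end{equation}
It suffices to rule out strong envy within a group, and from $A$ towards $B$.

\medskip
\noindent\textbf{Step 1: there is no strong envy within either group.}
Otherwise, there are an agent $j$ and a good $g\in X_j$ such that $X_j-g$ is worth more to $j$ than the minimum of $j$'s group. Then $j$ is not a poorest agent of that group, so $j\ne b$. Move $g$ from $j$ to $b$.

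By Observation~\ref{obs:score}, the score of $A$ does not fall and the score of $B$ rises. The allocation is still ordered, because every agent of $B$ still has value at least $\beta$ and no bundle in $A$ has grown. This contradicts the choice of $X$.

In particular, $b$ does not strongly envy anyone in $B$, so
\begin{equation}\label{eq:trim}
v_B(X_j-g)\le\beta\qquad\text{for all } j\in B \text{ and } g\in X_j.
\end{equation}

\noindent\textbf{Step 2: there is no strong envy from $A$ towards $B$.}
Otherwise, a poorest agent $a$ of $A$ has $v_A(X_j-g)>v_A(X_a)$ for some $j\in B$ and $g\in X_j$. Move $g$ from $j$ to $a$. Then let $j$ choose a favorite among the bundles
\begin{equation}\label{eq:menu}
X_j-g,\qquad X_a+g,\qquad X_i\ \ (i\in A\setminus\{a\}).
\end{equation}
If $j$ chooses the bundle of an agent of $A$, that agent receives $X_j-g$ in exchange.

Every agent of $A$ whose bundle has changed, including $a$, now holds $X_a+g$ or $X_j-g$. Both are worth more than $X_a$ under $v_A$, so the score of $A$ rises by Observation~\ref{obs:score}.

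The new allocation is also ordered. Agent $j$ chose a favorite, and so envies nobody in $A$. By \eqref{eq:ordered} and \eqref{eq:trim}, the only bundle in \eqref{eq:menu} that can be worth more than $\beta$ under $v_B$ is $X_a+g$, and if it is, then $j$ took it. Hence every bundle left to $A$ is worth at most $\beta$ under $v_B$. The other agents of $B$ have kept their bundles, worth at least $\beta$, so they envy nobody in $A$ either. This again contradicts the choice of $X$.
\end{proof}

\subsection{The Star, the Three-Edge Path and Their Generalizations}\label{subsec:graphs}

We can now prove the main theorem. It places no restriction on the edges inside the core.

\begin{theorem}[\citealp{payan}, Theorem 4.8]\label{thm:main}
Let the agents of $G=(N,E)$ have general valuations. Suppose there is a core $N'=N'_A\sqcup N'_B\subseteq N$ such that all agents in $N'_A$ have valuation $v_A$, all agents in $N'_B$ have valuation $v_B$, and every outer agent $i\in N\setminus N'$ has $\Nbd(i)\subseteq N'_A$ or $\Nbd(i)\subseteq N'_B$. Then a $G$-EFX allocation exists.
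\end{theorem}

\begin{proof}
Let $A$ consist of $N'_A$ and the outer agents whose neighborhoods lie in $N'_A$, and let $B=N\setminus A$. Each outer agent is then in the same group as all its neighbors. Apply Theorem~\ref{thm:two} as if everyone in $A$ had valuation $v_A$ and everyone in $B$ had valuation $v_B$, and call the resulting EFX allocation $Y$.

Now pool the bundles of each group. The outer agents of the group, one after another, take a favorite remaining bundle from the pool according to their true valuations. The core agents of the group receive the rest, one each.

An outer agent envies no neighbor, since the neighbor's bundle was still available when that agent chose. A core agent holds a bundle that $Y$ gave to an agent with the same valuation. As $Y$ is EFX and we have only permuted its bundles, a core agent strongly envies nobody.
\end{proof}

\begin{corollary}[\citealp{payan}, Theorem 4.2 and Propositions 4.1 and 4.7]
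Under general valuations, a $G$-EFX allocation exists if $G$ has a vertex cover whose agents have identical valuations, if $G$ is a star, or if $G$ is the three-edge path $P_4$.
\end{corollary}

\begin{proof}
In the first two cases, let $N'_A$ be the vertex cover or the center of the star, and let $N'_B=\varnothing$. For the path with vertices $1,2,3,4$ in order, let $N'_A=\{2\}$ and $N'_B=\{3\}$.
\end{proof}

The remaining class of graphs allows more types in the core, at the price of restricting their valuations. A valuation is \emph{additive} if $v(S)=\sum_{g\in S}v(\{g\})$ for all $S$. Additive valuations are \emph{consistent} if some ordering of the goods is non-increasing in value for all of them.

\begin{theorem}[\citealp{payan}, Theorem 4.4]\label{thm:consistent}
Suppose $G=(N,E)$ has a core $N'_1\sqcup\dots\sqcup N'_K$, where the agents in $N'_k$ share the valuation $v_k$, and $v_1,\dots,v_K$ are additive and consistent. If the neighborhood of each outer agent lies in a single $N'_k$, then a $G$-EFX allocation exists.
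\end{theorem}

\begin{proof}[Proof sketch]
Obtain $Y$ by giving out the goods from best to worst, each to an unenvied agent, and then proceed as in Theorem~\ref{thm:main}. The full proof is in Appendix~\ref{apdx:consistent}.
\end{proof}

\section{Previous Work}\label{sec:previous}

\citet{plaut} proved that EFX allocations exist for identical general valuations, by a refinement of the leximin rule, and for two agents, by cut-and-choose. Moving a good to a poorest agent, as we do in both steps, is their idea, and our score is a variant of their objective. When $|B|=1$, Theorem~\ref{thm:two} follows from their work: partition the goods according to $v_A$, and let the agent in $B$ choose first. Perturbing valuations to remove ties is also standard \citep{threeagents}.

For two types of agents, existence was shown for additive valuations by \citet{maharaadd}, for nice cancelable valuations by \citet{berger}, and for general valuations by \citet{mahara}. The last of these is the closest to our work, and two of its ideas appear in our proof. Its \emph{partition leximin} potential gives one type priority over the other, as our choice of $X$ does. It also lets an agent of the lower-priority type choose a favorite from a list of bundles, as happens in Step 2. What we add is the restriction to ordered allocations, together with the transfer from $A$ to $B$ in Step 1. These make unallocated goods, and the tools needed to handle them, unnecessary.

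Optimizing over complete allocations that already satisfy some of the agents also has precedents. \citet{simpler} do so for three agents, one of whom has an MMS-feasible valuation, and \citet{ghosal} extend their method to instances in which all but two agents are identical. \citet{compatible} give an extremal argument for three agents, two of whom have compatible valuations. For additive valuations, EFX allocations exist with three types of agents \citep{threetypes}.

The graph model, Theorems~\ref{thm:main} and~\ref{thm:consistent}, and the device of letting outer agents choose first from a pool are all due to \citet{payan}.

\section{Discussion and Conclusion}\label{sec:conclusion}

Once one type is forbidden to envy the other, EFX for two types follows from two local moves, and the graph theorem follows by letting the outer agents choose. The moves also define a terminating local search, although we claim no polynomial bound on its length.

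Recent counterexamples limit how far Theorem~\ref{thm:main} can be extended. \citet{counter} exhibit three agents with general valuations and no EFX allocation. Placing them on a triangle shows that we can allow neither a third core type nor an outer agent adjacent to both types. \citet{hetao} exhibit four agents of two types with additive costs and no EFX allocation of chores, so the analogue for chores fails on $K_4$. It would be interesting to know whether one-sided envy constraints can simplify the proof for three additive types, or help with $G$-EFX on long paths.

\appendix
\section{Proof from Section~\ref{sec:theory}}\label{apdx:consistent}

The construction of $Y$ below is due to \citet{plaut}, and uses the cycle elimination of \citet{lipton}.

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
Form $K$ groups by adding each outer agent to a part $N'_k$ that contains its neighborhood. For now, treat everyone in group $k$ as having valuation $v_k$, and write $u_i$ for the valuation thus assigned to agent $i$. Order the goods $g_1,\dots,g_m$ so that their values are non-increasing for every $u_i$. Starting from empty bundles $Y_i$, we allocate the goods in this order while keeping the bundles free of strong envy.

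Before allocating $g_t$, as long as the envy relation has a directed cycle, give each agent on that cycle the bundle of the next agent. This keeps the same collection of bundles and makes nobody worse off, so it creates no strong envy. It also increases $\sum_i u_i(Y_i)$, so the process stops. At that point some agent $j$ is envied by nobody, and we give $g_t$ to $j$. For every $i\ne j$ and $g\in Y_j+g_t$,
\[
u_i(Y_j+g_t-g)=u_i(Y_j)+u_i(\{g_t\})-u_i(\{g\})\le u_i(Y_j)\le u_i(Y_i).
\]
Thus nobody strongly envies $j$. No other bundle has changed and $j$ is no worse off, so there is no strong envy elsewhere. After $m$ rounds, $Y$ is an EFX allocation for the valuations $u_i$.

Finally, pool the bundles of each group, let its outer agents choose favorites one after another by their true valuations, and give the remaining bundles to its core agents. Each outer agent chooses before its neighbors and from the same pool, so it envies none of them. Each core agent holds a bundle that $Y$ gave to an agent with the same valuation, so it strongly envies nobody.
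\end{proof}

\end{document}
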